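# Identifiability of Markov generators from one transition matrix, up to 94% of the Nyquist limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sub-annual default probabilities are computed from a generator fitted to an annual Transition Probability Matrix (TPM). This presupposes that the TPM determines the generator. The classical guarantee of Cuthbert covers exit rates below $\log 2\approx0.69$ per observation period, while uniqueness can fail at the Nyquist rate $\pi$.

We prove three results, each for every finite number of states and with no restriction on the competing generators. Firstly, a generator whose exit rates are at most $2.96$ is the only generator of its TPM. Secondly, if its exit rates are at most $2.7$, every generator with a sufficiently close TPM is close to it, with a Lipschitz bound independent of the number of states. This gives a finite-sample error bound for maximum likelihood with independent obligors. Finally, a TPM with determinant above $e^{-2\sqrt3\pi}$ has at most one generator, and this constant is optimal for three or more states. We do not settle whether $2.96$ can be replaced by every number below $\pi$.

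## 1 Introduction

Smith and dos Reis [SdR17] estimate the generator of a continuous time Markov chain (CTMC) from annual rating TPMs, using the EM algorithm of [BS05]. Consistency of maximum likelihood in this setting rests on *identifiability*: no second generator may produce the same TPM (see also [KW13]). When identifiability fails, no amount of annual data determines the sub-annual matrices. Speakman [Spe67] showed that it can fail with three states. The sufficient condition quoted in [SdR17], and described there as very crude, is that all diagonal entries of the TPM exceed $1/2$.

**The problem at hand.** Let $Q$ be a generator and let $\lambda$ be its largest exit rate. How large may $\lambda$ be if $Q$ is to remain the only generator of $e^Q$?

If $\lambda<\pi$, then $Q$ is the principal logarithm of $e^Q$. It is therefore the only generator *among those with exit rates below $\pi$*. However, the data do not supply such a bound, and maximum likelihood searches over all generators. A competitor must have the same trace as $Q$, but with many states this leaves room for a few very fast states, offset by many slightly slower ones. The difficulty is to exclude these competitors uniformly in the number of states.

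**Contribution of this work.**

1. Exit rates $\lambda\le2.96$ imply identifiability among all generators (Theorem 2.3), whereas $\lambda=\pi$ does not. The probability of spending a whole period in a state without a jump may thus be as low as 5.2%, against 50% in the classical rate bound. At $e^{-\pi}\approx4.3\%$ uniqueness can fail.

2. For $\lambda\le2.7$ the identification is stable, with constants independent of the number of states (Theorem 2.7). With enough independent obligors per rating, the maximum likelihood estimator then exists and is close to $Q$ with high probability, without any bound imposed on the parameters (Corollary 2.8).

3. We find the optimal determinant threshold for uniqueness. It is $e^{-2\sqrt3\pi}\approx1.9\times10^{-5}$ for every number of states $h\ge3$ (Theorem 2.4). The classical value is $e^{-\pi}\approx0.043$.

**Remark 1.1 (The method).** The difference $\Delta$ between $Q$ and a competitor satisfies $e^\Delta=I$, so $-\operatorname{tr}\Delta^2\ge4\pi^2\operatorname{rank}\Delta$. Using the signs of the entries, we bound this trace from above by a multiple of the *rank* of $\Delta$, rather than of the number of states. The rank then cancels. The unknown exit rates of the competitor are absorbed by the diagonal terms of the same trace.

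Section 2 contains the results. Section 3 recalls the earlier criteria, and Section 4 gives the extremal examples and comparisons. The lemmas are proved in Appendix A.

## 2 Identifiability of the Generator

**Preliminaries and standing convention.** The state space is $\{1,\dots,h\}$. A real matrix is *Metzler* if its off-diagonal entries are nonnegative. A *generator* is a Metzler matrix with zero row sums; absorbing states are allowed. For a generator $Q$ we write
$$q_i=-Q_{ii},\qquad \lambda(Q)=\max_iq_i,\qquad \theta(Q)=\max\{|\operatorname{Im}\mu|:\mu\text{ an eigenvalue of }Q\}.$$
The matrix $Q+\lambda(Q)I$ is nonnegative with row sums $\lambda(Q)$, so $\theta(Q)\le\lambda(Q)$.

We call $Q$ *identifiable* if no other $h\times h$ generator $Q'$ satisfies $e^{Q'}=e^Q$. The observation period is $1$; for a period $t$, replace $Q$ by $tQ$.

We write $|A|$ for the entrywise absolute value, $\|A\|_\infty$ for the largest absolute row sum, $\|A\|_2$ for the spectral norm and $\|A\|_F$ for the Frobenius norm. For real $x$, let $x^\pm=\max(\pm x,0)$.

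We use the following standard facts [Hig08, Chapter 1]. A matrix $P$ with no eigenvalue in $(-\infty,0]$ has exactly one logarithm with spectrum in the strip $|\operatorname{Im}z|<\pi$. This *principal logarithm* $\operatorname{Log}P$ is a polynomial in $P$, and it is real if $P$ is real. If $P$ is stochastic, $\operatorname{Log}P$ has zero row sums.

### 2.1 Uniqueness

The first lemma is a form of the Schur test.

**Lemma 2.1 (Balancing).** *Let $A$ be an irreducible Metzler matrix with nonpositive row sums, and put $a_i=-A_{ii}$. Let $u,w$ be its positive right and left Perron vectors. Set $D=\operatorname{diag}(\sqrt{w_i/u_i})$ and $B=DAD^{-1}$. Then:*

1. *For all real vectors $x,y$,*
$$\sum_{i\ne j}B_{ij}x_iy_j\le\tfrac12\sum_ia_i(x_i^2+y_i^2).$$
2. *If $\lambda\ge\max_ia_i$, then $B+\lambda I$ is nonnegative and $\|B+\lambda I\|_2\le\lambda$.*
3. *We have $B_{ij}^2\le a_ia_j$ for $i\neq j$, and $\sum_{i\ne j}B_{ij}^2\le\sum_ia_i^2$.*

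The second lemma is the key inequality.

**Lemma 2.2 (Trace inequality).** *Let $L$ be a real matrix whose eigenvalues satisfy $|\operatorname{Im}\mu|\le\theta<\pi$. Let $L'$ be a Metzler matrix with $e^{L'}=e^L$. Put*
$$\Delta=L'-L,\qquad r=\operatorname{rank}\Delta,\qquad \alpha=\Big(\sum_i\Delta_{ii}^2\Big)^{1/2}.$$
*Then $\Delta$ is diagonalizable. Moreover, for every real $c$, the matrix $W=L+cI$ satisfies*
$$2\pi(2\pi-\theta)\,r+\alpha^2\le\operatorname{tr}\big(|\Delta|\,|W|\big).\tag{2.1}$$

We now state the main result.

**Theorem 2.3 (Identifiability).** *A generator $Q$ on any finite state space is identifiable if*
$$\tfrac{50}{21}\,\lambda(Q)^2+2\pi\,\theta(Q)<4\pi^2.\tag{2.2}$$
*In particular, each of the following conditions is sufficient:*

- *$\lambda(Q)\le2.96$;*
- *$\lambda(Q)\le\pi$ and $\theta(Q)<17\pi/21$;*
- *$\lambda(Q)\le4.07$ and all eigenvalues of $Q$ are real.*

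*Proof.* Write $\lambda=\lambda(Q)$ and $\theta=\theta(Q)$. Since $\theta\le\lambda$, condition (2.2) forces $\theta<\pi$. Suppose that $Q'\ne Q$ is a generator with $e^{Q'}=e^Q=P$, and write $q_i'=-Q'_{ii}$.

*Step 1: reduction to one balanced class.* We have $P_{ij}>0$ exactly when $j$ is accessible from $i$. Hence $Q$ and $Q'$ have the same communicating classes, and one ordering of the states makes both block triangular.

By Lemma 2.2, the nonzero matrix $Q'-Q$ is diagonalizable, so it is not nilpotent. There is therefore a class $S$ whose diagonal blocks $Q_S$ and $Q'_S$ differ.

These blocks are irreducible Metzler matrices with nonpositive row sums. They have the same exponential $P_S$, which is a positive matrix. Their Perron vectors are positive eigenvectors of $P_S$, so they agree up to scale. Thus a single diagonal matrix $D$ serves both blocks in Lemma 2.1.

From now on all indices run over $S$. Put
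$$B=DQ_SD^{-1},\qquad B'=DQ'_SD^{-1},\qquad \Delta=B'-B,\qquad W=B+\lambda I.$$
The eigenvalues of $B$ are eigenvalues of $Q$, so Lemma 2.2 applies with $L=B$ and $L'=B'$. Let $r\ge1$ and $\alpha$ be as in that lemma.

*Step 2: the right-hand side of (2.1).* Take a real singular value decomposition $\Delta=\sum_{m=1}^r\sigma_mf_mg_m^{\mathsf T}$. Put $N=\sum_m\sigma_m$ and $F=\|\Delta\|_F$, so that $N^2\le rF^2$. Define $x_i,y_i\ge0$ by
$$x_i^2=\sum_m\sigma_mf_m(i)^2,\qquad y_i^2=\sum_m\sigma_mg_m(i)^2.$$
Then
$$|\Delta_{ij}|\le x_iy_j,\qquad \sum_ix_i^2=\sum_iy_i^2=N,\qquad \sum_ix_i^4\le F^2,\qquad\sum_iy_i^4\le F^2.\tag{2.3}$$
The first bound is Cauchy–Schwarz. For the fourth powers, note that the $x_i^2$ form the diagonal of $\sum_m\sigma_mf_mf_m^{\mathsf T}$, whose Frobenius norm is $F$. The same argument applies to $y$.

By Lemma 2.1(2),
$$\operatorname{tr}(|\Delta||W|)\le\sum_{i,j}y_jW_{ji}x_i\le\lambda N.$$
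So (2.1) gives
$$2\pi(2\pi-\theta)\,r\le\lambda N-\alpha^2.\tag{2.4}$$

*Step 3: a large $N$ forces a large $\alpha$.* For $i\ne j$ we have $|\Delta_{ij}|\le B_{ij}+B'_{ij}$. Since $q_i'=q_i-\Delta_{ii}$, we also have $q_i+q_i'\le2\lambda+|\Delta_{ii}|$. Apply Lemma 2.1(1) to $B$ and to $B'$, and then use (2.3) and Cauchy–Schwarz:
$$
\begin{aligned}
F^2&\le\alpha^2+\sum_{i\ne j}(B_{ij}+B'_{ij})\,x_iy_j\\
&\le\alpha^2+\sum_i\big(2\lambda+|\Delta_{ii}|\big)\frac{x_i^2+y_i^2}{2}\\
&\le\alpha^2+2\lambda N+\alpha F.
\end{aligned}
$$
Using $\alpha F\le2\alpha^2+F^2/8$ and $F^2\ge N^2/r$, we obtain
$$3\alpha^2\ge\frac{7N^2}{8r}-2\lambda N.$$

*Step 4: conclusion.* Insert this bound in (2.4) and maximize over $N$:
$$2\pi(2\pi-\theta)\,r\le\frac53\lambda N-\frac{7N^2}{24r}\le\frac{50}{21}\lambda^2r.$$
Dividing by $r$ contradicts (2.2).

For the first special case, use $\theta\le\lambda$ and
$$\tfrac{50}{21}(2.96)^2+2\pi(2.96)<39.46<4\pi^2.$$
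The second follows from $\frac{50}{21}+\frac{34}{21}=4$. The third follows from $4.07<2\pi\sqrt{21/50}$. ∎

The balancing lemma also settles the determinant criterion.

**Theorem 2.4 (Optimal determinant threshold).** *Every generator satisfies*
$$2\sqrt3\,\theta(Q)\le\sum_iq_i.\tag{2.5}$$
*Consequently, a stochastic matrix $P$ with $\det P>e^{-2\sqrt3\pi}$ has at most one generator, and any generator of $P$ equals $\operatorname{Log}P$. For each $h\ge3$, some $h\times h$ stochastic matrix with determinant $e^{-2\sqrt3\pi}$ has two distinct generators.*

*Proof.* Let $\mu$ be an eigenvalue of $Q$. It is an eigenvalue of the block of some communicating class, and hence of the balanced form $B$ of that block. Put
$$G=\sum_{i<j}(B_{ij}-B_{ji})^2.$$
The off-diagonal entries are nonnegative, so $(B_{ij}-B_{ji})^2\le\max(B_{ij}^2,B_{ji}^2)$. Lemma 2.1(3) therefore gives both $G\le\sum_iq_i^2$ and $G\le\sum_{i<j}q_iq_j$. Adding the first bound to twice the second yields
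$$3G\le\Big(\sum_iq_i\Big)^2.$$

Let $A=(B-B^{\mathsf T})/2$. If $v$ is a unit eigenvector of $B$ for $\mu$, then $\mathrm i\operatorname{Im}\mu=v^*Av$. This gives Bendixson's bound $|\operatorname{Im}\mu|\le\|A\|_2$. The nonzero singular values of a real skew-symmetric matrix occur in pairs, so
$$2(\operatorname{Im}\mu)^2\le\|A\|_F^2=G/2.$$
Hence $12(\operatorname{Im}\mu)^2\le(\sum_iq_i)^2$, which proves (2.5).

If $P=e^Q$, then $\sum_iq_i=-\log\det P$. Under the determinant condition, (2.5) gives $\theta(Q)<\pi$, so $Q=\operatorname{Log}P$. The example at equality is in Section 4.1. ∎

### 2.2 Error Estimation

An observed TPM often has no generator, because its principal logarithm has small negative off-diagonal entries. Lemma 2.2 allows such entries, but Step 1 of the proof of Theorem 2.3 does not. We replace that step by the following bound, which also follows from Schneider's eigenvalue inequality [Sch53].

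**Lemma 2.5.** *Let $M$ be a real $h\times h$ matrix of rank at most $r\le h$, with $\sum_j|M_{ij}|\le\rho_i$ for each $i$. Then $\operatorname{tr}M$ is at most the sum of the $r$ largest $\rho_i$.*

**Proposition 2.6.** *Let $P$ be stochastic. Suppose that $L$ is real, $e^L=P$, and $\|L+cI\|_\infty\le2.72$ for some real $c$. Then every generator of $P$ equals $L$. In particular, $P$ has a generator if and only if $L$ is Metzler.*

*Proof.* Put $W=L+cI$ and $\Lambda=2.72$. The eigenvalues of $L$ satisfy $|\operatorname{Im}\mu|\le\Lambda<\pi$. So $L=\operatorname{Log}P$, and $L$ has zero row sums.

Suppose that $Q'\neq L$ is a generator of $P$. Use the notation of Lemma 2.2 with $L'=Q'$. The rows of $\Delta$ sum to zero, and $\Delta_{ij}^-\le|W_{ij}|$ for $i\ne j$. Hence
$$\sum_j|\Delta_{ij}|=2\sum_j\Delta_{ij}^-\le2\big(\Lambda+|\Delta_{ii}|\big).$$

Define $Z_{ji}=\operatorname{sign}(\Delta_{ij})|W_{ji}|$. Then $\operatorname{tr}(|\Delta||W|)=\operatorname{tr}(\Delta Z)$ and $\|Z\|_\infty\le\Lambda$. The matrix $\Delta Z$ has rank at most $r$, and its $i$th absolute row sum is at most $2\Lambda(\Lambda+|\Delta_{ii}|)$. By Lemma 2.5 and Cauchy–Schwarz,
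$$\operatorname{tr}(|\Delta||W|)\le2\Lambda^2r+2\Lambda\sqrt r\,\alpha\le3\Lambda^2r+\alpha^2.$$
Now (2.1), with $\theta=\Lambda$, gives $4\pi^2\le3\Lambda^2+2\pi\Lambda<39.3$. This is false. ∎

**Theorem 2.7 (Stability in every dimension).** *There are absolute constants $\eta_0,C,C'>0$ with the following property. Let $Q$ be a generator with $\lambda(Q)\le2.7$, let $Q'$ be any generator on the same finite state space, and put $\eta=\|e^{Q'}-e^Q\|_\infty$.*

1. *If $\eta\le\eta_0$, then $\|Q'-Q\|_\infty\le C\eta$.*
2. *Whatever the value of $\eta$, we have $\|e^{tQ'}-e^{tQ}\|_\infty\le C'\eta$ for all $0\le t\le1$.*

*Proof.* Write $P=e^Q$ and $P'=e^{Q'}$. We first show that $\operatorname{Log}P'$ is close to $Q$, and then that it equals $Q'$.

Let $\Omega$ be the open disc $|z+2.7|<3$, with boundary $\Gamma$. Its closure lies in the strip $|\operatorname{Im}z|<\pi$, on which the exponential is injective. Since $\|Q+2.7I\|_\infty=2.7$, the spectrum of $Q$ lies in $\Omega$.

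For $z\in\Gamma$, the function $u\mapsto(e^z-e^u)^{-1}$ is analytic in $\Omega$. By compactness, it is bounded on the circle $|u+2.7|=2.9$ by a constant $K_0$ independent of $z$. Expand it in powers of $u+2.7$ and apply Cauchy's estimates:
$$\|(e^zI-P)^{-1}\|_\infty\le K_0\sum_{m\ge0}(2.7/2.9)^m=:K\qquad(z\in\Gamma).$$

Assume $\eta\le1/(2K)$, and let $P_s=(1-s)P+sP'$ for $0\le s\le1$. The Neumann series gives $\|(e^zI-P_s)^{-1}\|_\infty\le2K$ on $\Gamma$. Thus no eigenvalue of $P_s$ meets the curve $e^\Gamma$, and the spectrum of $P'$ lies in $e^\Omega$. Therefore $L=\operatorname{Log}P'$ exists, and
$$L-Q=\frac1{2\pi\mathrm i}\oint_\Gamma ze^z\,(e^zI-P')^{-1}(P'-P)(e^zI-P)^{-1}\,dz.$$
It follows that $\|L-Q\|_\infty\le C\eta$, where $C=6K^2\max_\Gamma|ze^z|$.

Take $\eta_0=\min\{1/(2K),\,0.02/C\}$. If $\eta\le\eta_0$, then $\|L+2.7I\|_\infty\le2.72$. Proposition 2.6 gives $Q'=L$, which proves (1).

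For (2), Duhamel's formula gives $\|e^{tQ'}-e^{tQ}\|_\infty\le t\|Q'-Q\|_\infty$. The left-hand side is also at most $2$. So $C'=\max\{C,2/\eta_0\}$ works. ∎

We have not tried to optimize these constants.

#### Consequences for maximum likelihood

Suppose that $M_i\ge M$ obligors start in state $i$, for each $i$, and move independently for one period under $Q$. Let $n_{ij}$ be the transition counts. The log-likelihood is
$$\ell(Q')=\sum_{i,j}n_{ij}\log(e^{Q'})_{ij},$$
with $0\log0=0$. Let $\mathcal Q_0$ be any closed set of generators containing $Q$; it need not be bounded. If default is absorbing throughout $\mathcal Q_0$, we may add $M$ default-to-default observations without changing $\ell$.

**Corollary 2.8.** *Suppose that $\lambda(Q)\le2.7$, $0<\beta<1$, and $\varepsilon:=h\sqrt{8/(\beta M)}\le\eta_0$. With probability at least $1-\beta$, the function $\ell$ attains its maximum on $\mathcal Q_0$, and every $Q'\in\mathcal Q_0$ with $\ell(Q')\ge\ell(Q)$ satisfies*
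$$\|Q'-Q\|_\infty\le C\varepsilon.$$
*In particular, this bound holds for every maximum likelihood estimator.*

*Proof.* Let $\hat P_{ij}=n_{ij}/M_i$, and put
$$H(Q')=\sum_iM_i\,\mathrm{KL}\big(\hat P_{i\cdot}\,\big\|\,(e^{Q'})_{i\cdot}\big).$$
Then $H$ equals a constant minus $\ell$. The Kullback–Leibler divergence is at most the $\chi^2$ divergence, so $\mathbb E\,H(Q)\le h(h-1)$. By Markov's inequality, $H(Q)\le h^2/\beta$ with probability at least $1-\beta$.

On this event, $\ell(Q')\ge\ell(Q)$ implies $H(Q')\le h^2/\beta$. By Pinsker's inequality, both $e^Q$ and $e^{Q'}$ are then within $\varepsilon/2$ of $\hat P$ in $\|\cdot\|_\infty$. Theorem 2.7 gives the bound. The set $\{Q'\in\mathcal Q_0:\ell(Q')\ge\ell(Q)\}$ is therefore nonempty, closed and bounded, so the maximum is attained. ∎

**Remark 2.9.** EM never decreases the likelihood, so a run that enters this level set stays within $C\varepsilon$ of $Q$. We do not claim that every run enters it, or that the maximizer is unique.

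## 3 Competitor Criteria

**Diagonal criterion.** A TPM with $\min_iP_{ii}>1/2$ has at most one generator ([Cut72]; see [BaS23, Theorem 2.14]). Since $P_{ii}\ge e^{-q_i}$, this covers $\lambda(Q)<\log2$. We know of no better earlier bound that involves only $\lambda(Q)$ and holds in all dimensions.

**Determinant criteria.** Cuthbert ([Cut73]; see [BaS23, Fact 2.15]) proved uniqueness when
$$\det P\cdot\min_iP_{ii}>e^{-\pi}\prod_iP_{ii},\tag{3.1}$$
and in particular when $\det P>e^{-\pi}$. Related tests appear in [IRW01] and [Dav10]. The classical sector bound on the spectrum of a generator gives the threshold $e^{-2\pi\tan(\pi/h)}$, and [CFR23] develops bounds of this kind. That threshold agrees with Theorem 2.4 at $h=3$, so our theorem is new for $h\geq4$.

**Spectral criteria.** If the eigenvalues of $P$ are positive and no Jordan block is repeated, then $P$ has a unique real logarithm [Cul66]. It is also classical that $\lambda(Q)<\pi$ makes $Q$ the principal logarithm (see [Dav10]). That fact does not exclude a faster generator on another branch. Theorem 2.3 supplies this exclusion.

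## 4 Benchmarking the Criteria

Let $C_m$ denote the permutation matrix of a directed cycle on $m$ states.

### 4.1 Distance from optimality

The examples below are circulant constructions of the type introduced in [Spe67]. For the three-state one, see also [BaS23, Example 3.2]. Adding isolated absorbing states extends each example to every larger $h$, without changing the largest exit rate or the determinant.

*Exit rates.* The two generators $\pi(C_4^{\pm1}-I)$ are distinct and have all exit rates equal to $\pi$. In the Fourier basis their eigenvalues are
$$0,\qquad-\pi\pm\mathrm i\pi,\qquad-2\pi,\qquad-\pi\mp\mathrm i\pi,$$
so their exponentials coincide. Let $\lambda_*$ be the supremum of the numbers $\lambda$ such that every finite generator with exit rates at most $\lambda$ is identifiable. We have proved
$$2.96\le\lambda_*\le\pi.$$

*Determinant.* The two generators $\frac{2\pi}{\sqrt3}(C_3^{\pm1}-I)$ have eigenvalues $0$, $-\sqrt3\pi\pm\mathrm i\pi$ and $-\sqrt3\pi\mp\mathrm i\pi$ in the Fourier basis. Their common exponential has determinant $e^{-2\sqrt3\pi}$. This completes the proof of Theorem 2.4.

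### 4.2 Many states

Take $Q=\frac12(C_{20}+C_{20}^{-1})-I$, which makes one jump per period on average. Here $P_{ii}\approx0.466$ and $\det P=e^{-20}$. The diagonal and determinant thresholds fail. So does (3.1), since $e^{-20}/0.466^{19}\approx e^{-5.5}$. Culver's criterion fails because eigenvalues are repeated.

The spectrum is real, so Theorem 2.3 shows that $tQ$ is identifiable for all $0<t\le4.07$.

### 4.3 Rating generators

The table lists observation periods, in years, up to which the two benchmark generators of [SdR17] are guaranteed to be identifiable.

| Generator | $\max_iq_i$ | $\sum_iq_i$ | By $\lambda\le2.96$ | By Theorem 2.4 |
|---|---|---|---|---|
| Unstable | 0.601 | 1.97 | 4.9 | 5.5 |
| Stable | 0.301 | 1.04 | 9.8 | 10.4 |

For the stable generator, even the exact ten-year TPM determines the daily one. The determinant guarantee shrinks as grades with similar exit rates are added, while the guarantee of Theorem 2.3 does not.

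## 5 Conclusions and future research

On any finite state space, a TPM determines its generator when the exit rates are at most $2.96$ per period, which is over 94% of the Nyquist limit. Up to rate $2.7$ it does so stably, uniformly in the number of states. For the determinant criterion, the optimal constant is now known exactly.

The rate threshold is not determined exactly. We conjecture that $\lambda_*=\pi$. By Theorem 2.3, a counterexample would need $2.96<\lambda(Q)<\pi$ and an eigenvalue with imaginary part at least $17\pi/21$. Our proof loses only through the diagonal of $\Delta$: when $\alpha=0$, Steps 2 and 3 give (2.2) with $2$ in place of $50/21$, which yields exactly the threshold $\pi$.

## Appendix A. Proofs

### A.1 Proof of Lemma 2.1

The row sums of $A$ are nonpositive, so its Perron eigenvalue is $-\kappa$ for some $\kappa\ge0$. For $i\ne j$ put
$$b_{ij}=A_{ij}u_j/u_i,\qquad b^*_{ij}=w_iA_{ij}/w_j.$$
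These numbers are nonnegative, and
$$B_{ij}^2=b_{ij}b^*_{ij},\qquad\sum_{j:\,j\ne i}b_{ij}=a_i-\kappa\le a_i,\qquad\sum_{i:\,i\ne j}b^*_{ij}=a_j-\kappa\le a_j.$$

For (1), sum the inequalities $B_{ij}x_iy_j\le\frac12(b_{ij}x_i^2+b^*_{ij}y_j^2)$.

For (2), add the diagonal terms $(\lambda-a_i)x_iy_i\le\frac12(\lambda-a_i)(x_i^2+y_i^2)$ to (1). This gives $x^{\mathsf T}(B+\lambda I)y\le\lambda$ for all unit vectors $x,y$.

For (3), the bounds $b_{ij}\le a_i$ and $b^*_{ij}\le a_j$ give the first claim. The second follows from
$$\sum_{i\ne j}B_{ij}^2\le\tfrac12\sum_{i\ne j}\big(b_{ij}^2+(b^*_{ij})^2\big)\le\sum_ia_i^2.\qquad∎$$

### A.2 Proof of Lemma 2.2

The matrix $L$ is the principal logarithm of $e^{L'}$, so it is a polynomial in $e^{L'}$ and commutes with $L'$. Hence $e^\Delta=I$. The exponential of a nontrivial Jordan block is never the identity, so $\Delta$ is diagonalizable. Its eigenvalues are $\mathrm i\omega_m$ with $\omega_m\in2\pi\mathbb Z$, and exactly $r$ of them are nonzero.

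The matrices $\Delta$ and $W$ commute, so they can be triangularized simultaneously. Let $z_m$ be the eigenvalue of $W$ paired with $\mathrm i\omega_m$; then $|\operatorname{Im}z_m|\le\theta$. The traces below are real, so
$$-\operatorname{tr}\Delta^2-\operatorname{tr}(\Delta W)=\sum_m\big(\omega_m^2+\omega_m\operatorname{Im}z_m\big)\ge\sum_m|\omega_m|\big(|\omega_m|-\theta\big)\ge2\pi(2\pi-\theta)\,r.\tag{A.1}$$

For $i\ne j$ we have $\Delta_{ij}+W_{ij}=L'_{ij}\ge0$, so $\Delta^-_{ij}\le W^+_{ij}$. Therefore
$$-\Delta_{ij}\Delta_{ji}\le\Delta_{ij}^+\Delta_{ji}^-+\Delta_{ji}^+\Delta_{ij}^-\le\Delta_{ij}^+W_{ji}^++\Delta_{ji}^+W_{ij}^+.$$
Sum over ordered pairs $i\ne j$, and use the inequality $2s^+t^+\le st+|s||t|$, valid for all real $s,t$:
$$-\operatorname{tr}\Delta^2+\alpha^2\le2\sum_{i,j}\Delta_{ij}^+W_{ji}^+\le\operatorname{tr}(\Delta W)+\operatorname{tr}(|\Delta||W|).$$
Combining this with (A.1) gives (2.1). ∎

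### A.3 Proof of Lemma 2.5

Write $M=\operatorname{diag}(\rho)K$ with $\|K\|_\infty\le1$. Fix $\epsilon>0$ and let $J$ be the matrix of ones. Apply Lemma 2.1(2) to
$$A=|K|+\epsilon J-(1+h\epsilon)I,\qquad\lambda=1+h\epsilon.$$
This gives a positive diagonal matrix $D$ with $\|D(|K|+\epsilon J)D^{-1}\|_2\le1+h\epsilon$. By entrywise domination, $\|DKD^{-1}\|_2\le1+h\epsilon$.

Now $DMD^{-1}=\operatorname{diag}(\rho)\,DKD^{-1}$. Its $m$th singular value is therefore at most $1+h\epsilon$ times the $m$th largest $\rho_i$. At most $r$ of its singular values are nonzero, and its trace, which equals $\operatorname{tr}M$, is at most their sum. Let $\epsilon\to0$. ∎
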